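# Parity Attributes Are Asymptotically Optimal for Additively Decoded Output Codes with Noisy Views

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of choosing the derived attributes of an output code for $K$ binary labels is considered. In our model, each binary classifier works from its own copy of the labels, with every label flipped independently with probability $\varepsilon$. The classifiers are arbitrary, provided that none is worse than a coin on any category. The decoder minimizes Hamming distance or any other additive loss. We show that classifying every category with error at most $\delta\le 1/5$ requires
$$(1-o(1))\,\frac{4\ln\frac1{1-2\varepsilon}}{(\ln 2)^2}\,K\ln\frac K\delta$$
classifiers as $K\to\infty$. Parities of $w$ attributes attain this bound when $(1-2\varepsilon)^{2w}=1/2$. They are within a factor $1+O(\varepsilon^2)$ of it as $\varepsilon\to0$, and within 4% for every $\varepsilon\le0.19$. The proof rests on a new sharp inequality for bounded functions on the Boolean cube. When $\delta$ is superpolynomially small in $K$, an unrestricted decoder can lower the bound by a factor of at most $2.09$.

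## 1 Introduction

An instance with $K$ binary attributes belongs to one of $2^K$ categories. To identify the category reliably, one can train several classifiers per attribute and let them vote. Blake, Castiglione, Srinivasa and Brubaker [1] proposed *parity partition coding* instead: train classifiers for parities of the attributes, and decode their outputs as an error correcting code. Treating every classifier as a channel of fixed quality, they predicted a saving of a factor of order $K$ over repetition. They also observed that parities are harder to learn than the attributes themselves.

This leaves three questions. How large is the saving once the difficulty of a derived attribute is charged for? How many attributes should a parity involve? And why use parities, when majorities, conjunctions and all other Boolean functions are available?

We study these questions in a model that keeps the independence between classifiers assumed in [1], but places the noise in the features. Each classifier perceives each primitive attribute wrongly with probability $\varepsilon$, and then outputs one bit. A derived attribute that depends on many primitive attributes checks more of them, but is also predicted less accurately.

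Our main result is a lower bound on the length of every output code in this model. It assumes an additive decoder, such as the Hamming decoder of [1], and classifiers that are no worse than a coin on any category. Parity codes meet the bound, including its leading constant, at an infinite sequence of noise levels and in the limit of low noise. In that limit the best parities involve about $(\ln2)/(4\varepsilon)$ attributes. Their saving over repetition is about $(\ln 2)^2/(4\varepsilon\ln(1/\varepsilon))$, which does not grow with $K$. For arbitrary decoders and superpolynomially small error, we prove the bound with a constant that is smaller by a factor of about two.

## 2 Prior Work

Error correcting output codes are due to Dietterich and Bakiri [2], and decoding by an additive loss to Allwein, Schapire and Singer [3]. Error exponents of output codes with noisy classifiers are studied in [4].

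The closest results on parities concern query design. Chung, Lee, Kim and Hero [5] find the order of the number of parity queries needed for exact recovery. Kim and Chung [6] find the sharp threshold for randomly drawn XOR queries whose noise depends on their degree. Both papers assume that the queries are parities.

The closest result on arbitrary functions is that of Goyal, Kindler and Saks [7]. Our model is the nonadaptive case of their generalized noisy decision trees. They show that $\Omega(K\log K)$ queries are needed at fixed noise, even adaptively, but they determine neither the constant nor the best queries. The model is also a one-bit version of the CEO problem [8], in which the agents code at positive rate over long blocks. Courtade and Kumar [9] ask which single bit carries the most mutual information, and there the candidate is a single coordinate. The quantity that matters here is instead the ability to separate neighbouring categories.

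We use several known tools: the reverse Poincaré inequality [10], Taneja's arithmetic–geometric divergence [11], a lower bound on testing errors in the style of Shannon, Gallager and Berlekamp [12], and Fourier analysis on the cube [13]. The construction in Theorem 1 is elementary. The main contributions are the converse in Theorem 2 and the inequality in Theorem 4.

## 3 Problem Setup

A *category* is a primitive attribute string $x\in\{\pm1\}^K$. We write $x^i$ for $x$ with coordinate $i$ flipped, and call $\{x,x^i\}$ an *edge*. We fix $\varepsilon\in(0,1/2)$ and put
$$\rho=1-2\varepsilon,\qquad \lambda=2\ln(1/\rho),\qquad \psi(m)=-\tfrac12\ln(1-m^2).$$

**Definition 1.** A *view* of $x$ is obtained by flipping each coordinate independently with probability $\varepsilon$. A *classifier* is any map, possibly privately randomized, from a view to $\{\pm1\}$. In an ensemble, the classifiers receive independent views and produce outputs $U_1,\dots,U_N$.

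A classifier is described by its mean output $h(y)\in[-1,1]$ on each view $y$. Its mean output on category $x$ is
$$g(x)=\sum_{S\subseteq[K]}\rho^{|S|}\,\hat h(S)\prod_{i\in S}x_i .$$
The constant classifiers $h\equiv\pm1$ are useless, and we exclude them. Then $|g|<1$ everywhere.

**Definition 2.** An *output code* of length $N$ is an ensemble together with attributes $f_1,\dots,f_N:\{\pm1\}^K\to\{\pm1\}$ such that $P(U_j=f_j(x)\mid x)\ge1/2$ for all $j$ and $x$. In a *parity code*, each $f_j$ is a product of coordinates, and classifier $j$ applies $f_j$ to its view.

Every ensemble becomes an output code if $f_j(x)$ is taken to be the most likely output of classifier $j$ on $x$.

**Definition 3.** An *additive decoder* has arbitrary real tables $L_j$ and returns the category $x$ that minimizes $\sum_jL_j(U_j,f_j(x))$. A tie counts as an error.

Examples are Hamming decoding, weighted Hamming decoding, and likelihood decoding that treats each classifier as a binary asymmetric channel, as in [1].

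**Definition 4** ([1]). The *sharpness* at level $1-\delta$ is the fraction of categories that are decoded correctly with probability at least $1-\delta$.

## 4 Complexity Analysis and Comparison to Repetition

Put
$$\Lambda=\ln\frac K\delta,\qquad N^*=\frac{2\lambda}{(\ln2)^2}\,K\Lambda .$$
Unless stated otherwise, asymptotic notation refers to $K\to\infty$ with $\varepsilon$ fixed, uniformly over $0<\delta\le1/5$.

**Theorem 1.** *For each fixed $w\ge1$, there is a parity code of length*
$$(1+o(1))\frac{K\Lambda}{w\,\psi(\rho^w)}=(1+o(1))\,\frac{(\ln2)^2}{\ln(\rho^{2w})\ln(1-\rho^{2w})}\,N^*$$
*that has sharpness $1$ at level $1-\delta$ under Hamming decoding. It uses only primitive attributes and parities of weight $w$.*

**Proof:** Fix a large $n$, and split the attributes into groups with sizes in $[n,2n)$. For a group of size $k$, take all $\binom kw$ parities of weight $w$, together with $D=\binom{k-2}{w-1}$ copies of one primitive attribute.

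This code has distance at least $D$. If the whole group is flipped, the $D$ copies change. Otherwise, some attribute $i$ is flipped and some attribute $i'$ is not. For each $(w-1)$-set $T$ avoiding both, exactly one of the parities on $T\cup\{i\}$ and $T\cup\{i'\}$ changes.

Repeat the code $\lceil(\Lambda+2n)/(D\psi(\rho^w))\rceil$ times. Each classifier is correct with probability at least $(1+\rho^w)/2$. By the Chernoff bound, a codeword at distance $D'$ ties or beats the true one with probability at most $e^{-D'\psi(\rho^w)}$. So each group fails with probability at most $2^ke^{-\Lambda-2n}\le\delta/K$.

Since $\binom kw/D=k(k-1)/(w(k-w))$, the group uses
$$\frac kw\big(1+O(w/n)\big)\Big(\frac{\Lambda}{\psi(\rho^w)}+O_n(1)\Big)$$
classifiers. Sum over the groups and let $n$ grow slowly. ∎

Our main theorem is the converse.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $\kappa\in(0,1)$. For all sufficiently large $K$ and all $0<\delta\le1/5$, every output code of length $N\le(1-\kappa)N^*$ has sharpness at most $1-\kappa/16$ at level $1-\delta$, under every additive decoder.*

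**Corollary 1.** *Among output codes with additive decoders, the least length that gives sharpness $1$ at level $1-\delta$ lies between $(1-o(1))N^*$ and $(R(\varepsilon)+o(1))N^*$. The upper bound is achieved by parity codes, and:*

- *$R(\varepsilon)=1$ whenever $\rho^{2w}=1/2$ for some integer $w$;*
- *$R(\varepsilon)=1+O(\varepsilon^2)$ as $\varepsilon\to0$;*
- *$R(\varepsilon)<1.04$ for all $\varepsilon\le0.19$.*

**Proof:** Let $R(\varepsilon)$ be the minimum over $w$ of the ratio in Theorem 1. The function $\ln t\,\ln(1-t)$ is smooth, symmetric about $1/2$, and increasing on $(0,1/2]$. Some power of $\rho^2$ is within $O(\varepsilon)$ of $1/2$. If $\varepsilon\le0.19$, some power lies in $[0.381,0.619]$, where the function exceeds $0.4628>(\ln2)^2/1.04$. ∎

For example, the two-bit parities used in the experiments of [1] attain the bound at $\varepsilon=(1-2^{-1/4})/2\approx0.08$.

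Repetition needs $(1+o(1))K\Lambda/\psi(\rho)$ classifiers. This follows from Theorem 1 with $w=1$, and from the proof of Theorem 2 with $\Gamma=\psi(\rho)$. The saving from parities is therefore about $1.4$ at $\varepsilon=0.05$, about $3.7$ at $\varepsilon=0.01$, and about $22$ at $\varepsilon=0.001$.

**Theorem 3.** *Any ensemble, with any decoder, whose error averaged over the categories is at most $\delta$ satisfies*
$$N\ge(1-o(1))\,2\lambda K\ln(1/\delta)\qquad\text{as }\delta\to0,\text{ uniformly in }K.$$

When $\delta=K^{-\omega(1)}$, this bound is $(1-o(1))(\ln2)^2N^*$, which exceeds $N^*/2.09$ for large $K$. In particular, error $e^{-cK}$, the regime considered in [1], requires order $K^2$ classifiers in our model, whatever the code and decoder.

## 5 Techniques for Bounding a Single Classifier

For a function $v$ on the cube, let $D_iv(x)=(v(x)-v(x^i))/2$. Expectations $\mathbb E$ are over uniform $x$. With $u_S=\lambda|S|$, we have
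$$\hat g(S)=e^{-u_S/2}\,\hat h(S),\qquad \lambda\,\mathbb E\sum_iD_iv\,D_iv'=\sum_Su_S\,\hat v(S)\,\widehat{v'}(S).\tag{1}$$

Let $P_p$ be the law on $\{\pm1\}$ with mean $p$, and let $\mathrm{KL}(p\|q)$ be the divergence of $P_p$ from $P_q$. The *Chernoff information* is
$$C(p,q)=\max_{0\le\theta\le1}\Big(-\ln\sum_{U=\pm1}P_p(U)^{1-\theta}P_q(U)^{\theta}\Big).$$

We will use the constants
$$r=2^{-1/2},\qquad a=\frac{1-\ln2}2=0.15342\ldots,\qquad b=2a\ln2=0.21269\ldots,\qquad\gamma=\frac1{25}.$$

### 5.1 A local gradient bound

The first tool is the reverse Poincaré inequality on the cube.

**Lemma 1.** *For every classifier and every $x$, $\ \lambda\sum_i(D_ig(x))^2\le1-g(x)^2$.*

**Proof:** For a view $Y$ of $x$, the variables $(Y_ix_i-\rho)/\sqrt{1-\rho^2}$ are orthonormal and have mean zero. The inner product of the $i$th one with $h(Y)$ is $\rho^{-1}\sqrt{1-\rho^2}\,D_ig(x)$. Apply Bessel's inequality, using $\operatorname{Var}h(Y)\le1-g(x)^2$ and $(1-\rho^2)/\rho^2=e^\lambda-1\ge\lambda$. ∎

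### 5.2 Upper bounds on Chernoff information

Let $\varphi(m)=\psi(m)/m$, with $\varphi(0)=0$.

**Lemma 2.** *Let $p,q\in(-1,1)$, $d=|p-q|/2$ and $\mu=|p+q|/2$. Then*
$$C(p,q)\le\frac{d^2}4\Big(\frac1{1-p^2}+\frac1{1-q^2}\Big).\tag{2}$$
*If $pq\le0$, then also*
$$C(p,q)\le\frac d2\big(\varphi(|p|)+\varphi(|q|)\big)-\frac{d^2\mu^2}4.\tag{3}$$

**Proof:** We may assume that $p=\mu+d$ and $q=\mu-d$, with $d>0$. Write $p=\tanh(c+\zeta)$ and $q=\tanh(c-\zeta)$, so that $c\ge0$.

At the optimal $\theta$, the law proportional to $P_p^{1-\theta}P_q^\theta$ has a mean $t$ with $\mathrm{KL}(t\|p)=\mathrm{KL}(t\|q)=C(p,q)$. Solving the first equality shows that $t$ is the average of $\tanh$ over $[c-\zeta,c+\zeta]$. Now
$$\frac{\tanh(c+y)+\tanh(c-y)}2=\frac{\sinh2c}{\cosh2c+\cosh2y}$$
is nonincreasing in $y\ge0$, so $\mu\le t\le\tanh c$.

The function $t\mapsto\mathrm{KL}(t\|p)+\mathrm{KL}(t\|q)$ is convex, with its minimum at $\tanh c$. With $y_\pm=d/(1\mp\mu)$, it follows that
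$$C(p,q)\le\frac{\mathrm{KL}(\mu\|p)+\mathrm{KL}(\mu\|q)}2=\frac d2\big(\varphi(y_+)+\varphi(y_-)\big).\tag{4}$$
Substituting $\varphi(y)\le y/(2(1-y^2))$ gives (2).

Now suppose $q\le0$. Direct calculation gives $0\le y_-\le y_+\le p$ and
$$\operatorname{artanh}y_++\operatorname{artanh}y_-=\operatorname{artanh}p+\operatorname{artanh}|q|.$$
For $y\ge0$, the quantity $\varphi(y)+y/4$ is a convex function of $\operatorname{artanh}y$, because its derivative in that variable is
$$(1-y^2)\Big(\varphi'(y)+\frac14\Big)=\frac34+\sum_{k\ge2}\frac{y^{2k}}{2k(k+1)}.$$
Its sum over $y_+,y_-$ is therefore at most its sum over $p,|q|$. Since $y_++y_--p-|q|\ge2d\mu^2$, inequality (3) follows from (4). ∎

### 5.3 A smoothed attribute

We would like to apply (1) to the attribute $\operatorname{sign}g$. However, the attribute can change on many edges along which $g$ hardly moves, so we replace it by a Lipschitz function of $g$.

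Let $F$ be the odd function with $F(m)=1$ for $m\ge r$ and
$$F(rv)=\frac{v(5-4v)}{4-3v}=1-\frac{4(1-v)^2}{4-3v}\qquad(0\le v\le1).$$
The derivative in $v$ is $\frac43(1-(4-3v)^{-2})$, so $0\le F'\le5\sqrt2/4$. Also define
$$\omega(m)=\frac{2(|m|-r)_+^2}{1-m^2},\qquad \xi(m)=\frac{\psi(m)+aF(m)^2}{m^2}-1,$$
with $\xi(0)$ given by continuity. The appendix proves that
$$\xi(m)\le0\quad(0\le m\le r),\qquad\quad \xi(m)+\frac{2\xi(m)^2}{m^2}\le\omega(m)\quad(r\le m<1).\tag{5}$$

**Lemma 3.** *For all $p,q\in(-1,1)$, with $d=|p-q|/2$,*
$$C(p,q)\,\mathbf 1[pq\le0]+a\Big(\frac{F(p)-F(q)}2\Big)^2\le d^2\Big(1+\frac{\omega(p)+\omega(q)}2\Big).$$

**Proof:** If $pq>0$, the claim follows from $a(F')^2<1$. Otherwise we may take $p=m$ and $q=-m'$, with $m\ge m'\ge0$ and $m>0$. Then $m=d+\mu$ and $m'=d-\mu$.

By Cauchy–Schwarz,
$$(F(m)+F(m'))^2\le2d\Big(\frac{F(m)^2}m+\frac{F(m')^2}{m'}\Big),$$
where the last term is zero if $m'=0$. Combining this with (3), the left side of the lemma is at most
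$$d^2+\frac d2\big(m\,\xi(m)+m'\xi(m')\big)-\frac{d^2\mu^2}4 .$$

By (5) and $m'\le d$, we have $m'\xi(m')\le d\,\omega(m')$. It remains to show that $m\,\xi(m)\le d(\omega(m)+\mu^2/2)$. This is clear if $\xi(m)\le0$. Otherwise $m>r$, and $d\ge m/2$ gives
$$\frac md\,\xi(m)\le\xi(m)+\frac{2\mu\,\xi(m)}m\le\xi(m)+\frac{2\xi(m)^2}{m^2}+\frac{\mu^2}2\le\omega(m)+\frac{\mu^2}2.\qquad∎$$

Next we bound the numerator of $\omega$ by a quadratic form, so that Parseval's identity applies. Let
$$Q(h,g,G)=2(g-rh)^2+(G-h)(bh+rh-g)-\gamma(G-h)^2 .$$
Its coefficient of $h^2$ is $q_0=1-b-r-\gamma=0.04019\ldots$

**Lemma 4.** *For all numbers $h\in[-1,1]$ and $g\in(-1,1)$,*
$$2(|g|-r)_+^2\le Q(h,g,F(g))+q_0(1-h^2).$$

**Proof:** By symmetry, assume $g\ge0$. The right side is affine in $h$. Since $b+r+2\gamma<1$, its slope is
$$(1-4r)g+(b+r+2\gamma)F(g)\le\big(1-4r+5\sqrt2/4\big)g\le0.$$
So it suffices to take $h=1$.

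If $g\ge r$, both sides then equal $2(g-r)^2$. Otherwise write $g=r(1-\tau)$ with $0<\tau\le1$, so that $1-F(g)=4\tau^2/(1+3\tau)\le\tau$. Using $b<1/4$ and $r+\gamma<3/4$, we get
$$Q(1,g,F(g))\ge\tau^2-\frac{4\tau^2}{1+3\tau}\big(b+(r+\gamma)\tau\big)\ge0.\qquad∎$$

## 6 Evaluating a Derived Attribute

When an additive decoder compares $x$ with $x^i$, it uses only the classifiers whose attribute differs on the two. For each of these, $g(x)g(x^i)\le0$.

**Definition 5.** The *score* of a classifier is
$$J(h)=\mathbb E\sum_{i=1}^KC\big(g(x),g(x^i)\big)\,\mathbf 1[g(x)g(x^i)\le0].$$

**Theorem 4.** *For every $K$, every $\rho\in(0,1)$ and every $h:\{\pm1\}^K\to[-1,1]$,*
$$J(h)\le\frac{(\ln2)^2}{2\lambda}.$$
*A parity of weight $w$ gives equality when $\rho^{2w}=1/2$.*

**Proof:** A parity of weight $w$ has score $w\psi(\rho^w)$, which gives the second claim.

For the first, let $G=F\circ g$, and sum Lemma 3 over the edges. The two terms in $\omega$ contribute equally, so (1) gives
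$$\lambda J(h)+a\sum_Su_S\hat G(S)^2\le\sum_Su_S\hat g(S)^2+\mathbb E\Big[\omega(g)\,\lambda\sum_i(D_ig)^2\Big].$$
By Lemma 1, the last term is at most $2\,\mathbb E(|g|-r)_+^2$. Lemma 4 and Parseval's identity now give
$$\lambda J(h)\le\sum_S\Big[u_S\hat g(S)^2-au_S\hat G(S)^2+Q\big(\hat h(S),\hat g(S),\hat G(S)\big)\Big]+q_0(1-\mathbb Eh^2).$$

The appendix proves that for every $s\in(0,1]$ and every real $y$, with $u=-2\ln s$,
$$us^2-auy^2+Q(1,s,y)\le\frac{(\ln2)^2}2.\tag{6}$$
By (1) and homogeneity, the bracket indexed by $S$ is at most $\hat h(S)^2(\ln2)^2/2$. This also holds if $\hat h(S)=0$, since the bracket is then $-(au_S+\gamma)\hat G(S)^2$. Finally, $\sum_S\hat h(S)^2=\mathbb Eh^2\le1$ and $q_0<(\ln2)^2/2$. ∎

## 7 Evaluating the Ensemble

We now turn the bound on one classifier into a bound on the length. Put $B=(1-\varepsilon)/\varepsilon$. The laws of a view under $x$ and $x^i$ have likelihood ratio in $[1/B,B]$, and hence so do the laws of a classifier's output.

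**Lemma 5.** *Let $P,P'$ be the joint output laws of a set of classifiers at the two ends of an edge. If their Chernoff informations sum to at most $c$, then*
$$\sum\min(P,P')\ge\exp\big(-c-B\sqrt{8c}\big).$$

**Proof:** Let $M_j(\theta)=\ln\sum P_j^{1-\theta}(P'_j)^\theta$ and $M=\sum_jM_j$. Choose $\theta\in[0,1]$ with $M'(\theta)=0$. Under the law $R$ proportional to $P^{1-\theta}(P')^\theta$, the variable $L=\ln(P'/P)$ has mean zero and variance $M''(\theta)$. Since $\min(P,P')\ge R\,e^{M(\theta)-|L|}$, Jensen's inequality gives the lower bound $\exp(-c-\sqrt{M''(\theta)})$.

Each $M_j''$ is a constant times $R_j(1)R_j(-1)$. The log-odds of $R_j$ vary by at most $2\ln B$ over $\theta\in[0,1]$, so $M_j''$ varies by a factor of at most $B^2$. The $j$th Chernoff information is at least $-M_j(1/2)\ge\frac18\min M_j''$. Hence $M''(\theta)\le8B^2c$. ∎

**Proof of Theorem 2:** Let $\Gamma=(\ln2)^2/(2\lambda)$. We use only that every score is at most $\Gamma$ and that $N\le(1-\kappa)K\Lambda/\Gamma$. Note that $\Lambda\ge\ln K\to\infty$.

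Put $\eta=\Lambda^{-2}$. Classifier $j$ is *active* on the edge $\{x,x^i\}$ if $f_j(x)\ne f_j(x^i)$. An active classifier is *strong* there if $|D_ig_j(x)|>\eta$, and *weak* otherwise. For an edge $e$, let $C_e$ be the sum of the Chernoff informations of its active classifiers.

*Step 1: many edges carry little information.* The mean of $C_e$ over the edges is at most $N\Gamma/K\le(1-\kappa)\Lambda$. By Markov's inequality, at least a fraction $\kappa/2$ of the edges satisfy
$$C_e\le(1-\kappa/2)\Lambda.\tag{7}$$

*Step 2: weak classifiers carry almost none.* Fix a classifier, and let $v$ be its function $g$ clipped to $[-2\eta,2\eta]$. We always have $D_ig\,D_iv\ge0$. Where the classifier is weak, both values of $g$ lie in the clipping interval, so this product equals $(D_ig)^2$. By (1) and $ue^{-u/2}\le1$,
$$\lambda\,\mathbb E\sum_i(D_ig)^2\,\mathbf 1[\text{weak}]\le\sum_Su_Se^{-u_S/2}\hat h(S)\hat v(S)\le2\eta .$$
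So the sum $W_e$ of $(D_ig_j)^2$ over the weak classifiers of $e$ has mean at most $2\eta N/(\lambda K)=o(1)$.

For a weak classifier, the divergence between the two output laws is at most their $\chi^2$-divergence, which is at most $8(D_ig_j)^2$ for large $K$. By Pinsker's inequality, the two joint laws of the weak outputs are within $2\sqrt{W_e}$ in total variation. Call an edge *good* if this distance is at most $0.01$ and (7) holds. For large $K$, at least a fraction $\kappa/4$ of the edges are good.

*Step 3: each good edge causes errors at one end.* For a good edge $\{x,x'\}$, write the loss of $x$ minus the loss of $x'$ as $Z^{\rm s}+Z^{\rm w}$. These terms come from the strong and the weak classifiers, and they are independent under either category.

Let $z$ be a median of $Z^{\rm w}$ under $x$. Then $P_x(Z^{\rm w}\ge z)$ and $P_{x'}(Z^{\rm w}\le z)$ are both at least $0.49$. By Lemma 5 and (7), for large $K$,
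$$P_x(Z^{\rm s}\ge-z)+P_{x'}(Z^{\rm s}\le-z)\ge2p_0,\qquad p_0=e^{-(1-\kappa/3)\Lambda}.$$

At one end of the edge there are therefore two events that together force an error. The first, $S_e$, depends only on the strong classifiers and has probability at least $p_0$. The second is independent of $S_e$ and has probability at least $0.49$. Call their intersection $A_e$, and assign the edge to that end.

On average, a category is assigned at least $\kappa K/8$ edges, and no category is assigned more than $K$. So at least a fraction $\kappa/16$ of the categories are assigned at least $\kappa K/16$ edges.

*Step 4: the errors accumulate.* Fix such a category. Taking $\theta=1/2$ shows that $C(p,q)\ge(p-q)^2/8$, so a good edge has at most $2\Lambda^5$ strong classifiers. By Lemma 1, each classifier is strong on at most $\Lambda^4/\lambda$ edges at this category. We can thus greedily select $\Omega(K/\Lambda^9)$ assigned edges whose sets of strong classifiers are disjoint.

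The events $S_e$ of the selected edges are independent. For large $K$, their probabilities sum to
$$\Pi=\Omega\big(Kp_0/\Lambda^9\big)=\Omega\big(\delta e^{\kappa\Lambda/3}/\Lambda^9\big)\ge30\delta .$$
The number of events $A_e$ that occur has mean at least $0.49\,\Pi$ and second moment at most $\Pi+\Pi^2$. By Cauchy–Schwarz and $\delta\le1/5$, the error probability of this category is at least
$$0.49^2\,\frac{\Pi}{1+\Pi}\ge\frac{7.2\,\delta}{1+30\delta}>\delta.\qquad∎$$

**Proof of Theorem 3:** Now let $C_e$ be the sum over all classifiers. By (2) and Lemma 1, its mean over the edges is at most $c=N/(2\lambda K)$.

For any decoder, the error probabilities at the two ends of an edge sum to at least $\sum\min(P,P')$. Averaging Lemma 5 over the edges and applying Jensen's inequality gives $2\delta\ge\exp(-c-B\sqrt{8c})$. Hence $c\ge(1-o(1))\ln(1/\delta)$. ∎

## 8 Conclusion

For independent noisy views and additive decoding, we have bounded the length of every output code whose classifiers are no worse than a coin on each category. Parities attain the bound at infinitely many noise levels and in the limit of low noise. This supports the choice of attributes in [1], although in this model the saving is governed by the quality of the features and not by the number of attributes.

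Two questions remain open. We have not closed the gap between the special noise levels, which is below 4% for $\varepsilon\le0.19$. We also do not know whether Theorem 4 holds with its indicator removed. If it does, the constant in Theorem 3 improves to the one in $N^*$.

## References

[1] C. G. Blake, G. Castiglione, C. Srinivasa and M. Brubaker. Parity partition coding for sharp multi-label classification. arXiv:1908.09651, 2019.

[2] T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *J. Artificial Intelligence Research*, 1995.

[3] E. L. Allwein, R. E. Schapire and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *J. Machine Learning Research*, 2000.

[4] G. Kumoi, H. Yagi, M. Kobayashi and S. Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.

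[5] H. W. Chung, J. O. Lee, D. Kim and A. O. Hero. Parity queries for binary classification. arXiv:1809.00901, 2018.

[6] D. Kim and H. W. Chung. Binary classification with XOR queries: fundamental limits and an efficient algorithm. arXiv:2001.11775, 2020.

[7] N. Goyal, G. Kindler and M. Saks. Lower bounds for the noisy broadcast problem. *SIAM J. Computing*, 2008.

[8] T. Berger, Z. Zhang and H. Viswanathan. The CEO problem. *IEEE Trans. Information Theory*, 1996.

[9] T. A. Courtade and G. R. Kumar. Which Boolean functions maximize mutual information on noisy inputs? *IEEE Trans. Information Theory*, 2014.

[10] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[11] I. J. Taneja. New developments in generalized information measures. *Advances in Imaging and Electron Physics*, 1995.

[12] C. E. Shannon, R. G. Gallager and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. *Information and Control*, 1967.

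[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## 9 Appendix: One-Variable Inequalities

### The first inequality in (5)

Write $m=rv$. Then
$$\xi(m)+1=\frac{\psi(m)}{m^2}+2a\Big(\frac{5-4v}{4-3v}\Big)^2 .$$
The first term increases with $v$, and the second decreases. On $[0,1/3]$ their sum is at most $0.515+0.480<1$. On $[1/3,1/2]$ it is at most $0.535+0.459<1$.

For $v\in[1/2,1]$, put $y=1-v^2\le3/4$. The claim is equivalent to
$$y-\ln(1+y)\le2a\big(1-F(m)^2\big).$$
The function $(y-\ln(1+y))/y^2=\int_0^1t/(1+yt)\,dt$ is convex. It equals $1/2$ at $y=0$ and $0.33846\ldots$ at $y=3/4$. Bounding it by its chord gives
$$y-\ln(1+y)\le2a\,y^2(0.93+0.7v^2).$$

With $p=(1+v)(4-3v)\in(0,4]$, we have
$$1-F(m)^2=\frac{4y^2(p+v-v^2)}{p^2}\ge\frac{y^2(4+v-v^2)}p .$$
It therefore suffices to check that
$$4+v-v^2-p\,(0.93+0.7v^2)=0.28+0.07v-1.01v^2-0.7v^3+2.1v^4\ge0.$$
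Since $0.7v^3\le0.5v^4+0.245v^2$, this polynomial is at least $0.28-1.255v^2+1.6v^4$. That quadratic in $v^2$ has negative discriminant, so it is positive.

### The second inequality in (5)

Put $y=2m^2-1\in[0,1)$ and
$$H=\int_0^1\frac{t\,dt}{1-yt}=\sum_{k\ge0}\frac{y^k}{k+2}.$$
Then
$$\xi(m)=\frac{y^2H}{1+y},\qquad\omega(m)=\frac{2y^2}{(1+\sqrt{1+y})^2(1-y)}\ge\frac{y^2}{(2+y)(1-y)}.$$
The series gives $(1-y)H\le(3-y)/6$. Cauchy–Schwarz applied to the integral gives $(1-y)H^2\le1/3$. So it suffices that
$$\frac{(2+y)(3-y)}{6(1+y)}+\frac{4y^2(2+y)}{3(1+y)^3}\le1 .$$
This rearranges to $y(1-y)(5-y^2)\ge0$.

### Inequality (6)

Put $t=s-r$. The left side of (6) is a concave quadratic in $y$. Its maximum can be written in two ways:
$$\Phi(s)=u(s^2-a)+2t^2+\frac{(b-t-2au)^2}{4(au+\gamma)},\tag{8}$$
$$\Phi(s)=us^2+2s^2-(4r-1)s+q_0+\frac{(b+r+2\gamma-s)^2}{4(au+\gamma)}.\tag{9}$$
We must show that $\Phi(s)\le(\ln2)^2/2=0.24022\ldots$

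*The range $1/4\le s\le1$.* Let $V(s)=(\ln2)^2/2-u(s^2-a)$. Then $V(r)=V'(r)=0$ and
$$V''(s)=4\ln s+6+2a/s^2 .$$
The minimum of $V''$ is $8+2\ln a>4.25$, attained at $s^2=a$. On $[r,1]$ we have $V''\ge V''(r)>5.2$. Hence $V-2t^2\ge t^2/8$ everywhere, and $V-2t^2\ge0.6\,t^2$ on $[r,1]$.

Let $\sigma(s)=2a(\ln2-u)/t$, extended continuously to $s=r$. It is decreasing, because $u$ is convex in $s$. Since $b-t-2au=t(\sigma-1)$, formula (8) reduces the claim to
$$t^2(\sigma-1)^2\le4(au+\gamma)(V-2t^2).$$
We check this on three intervals, using the values of $\sigma$ and $u$ at their endpoints.

| Range of $s$ | Range of $\sigma$ | $(\sigma-1)^2$ is at most | $4(au+\gamma)(V-2t^2)/t^2$ is at least |
|---|---|---|---|
| $[0.25,\,0.35]$ | $[1.208,\,1.396]$ | $0.157$ | $0.180$ |
| $[0.35,\,r]$ | $[0.867,\,1.209]$ | $0.044$ | $0.073$ |
| $[r,\,1]$ | $[0.726,\,0.868]$ | $0.076$ | $0.096$ |

*The range $0<s\le1/4$.* Here $4(au+\gamma)\ge0.16-1.226\ln s$. We claim that this is at least $1/(0.19+1.5s)$. The derivative of the difference has the sign of $1.5s-1.226(0.19+1.5s)^2$, whose roots are $0.0741\ldots$ and $0.2162\ldots$ So the difference is smallest at the first root or at $s=1/4$. Its values there exceed $0.02$ and $0.08$, which proves the claim.

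Also $us^2\le(2/e)s<0.736s$. Formula (9) now gives
$$\begin{aligned}\Phi(s)&\le0.736s+2s^2-1.828s+0.041+(1-s)^2(0.19+1.5s)\\&=0.231+0.028s-0.81s^2+1.5s^3\le0.238.\end{aligned}$$
This completes the proof of (6). ∎
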